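# Wrong Turns of Gaussian-Smoothed Guidance Vector Fields at Near-Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guidance vector field (GVF) can be made infinitely differentiable by averaging over the target curve with Gaussian weights of width $r$. The existing convergence guarantee needs $r$ to be small compared with the clearance between strands of the curve. This paper asks where the robot goes when it is not. We consider first-order dynamics, small $r$, and closed curves that are $C^2$-close to a curve with transversal double points. For a sufficiently large ratio of normal to tangential gain, the robot in steady state changes strands at a crossing of clearance $\delta$ exactly when $\delta<\sqrt{2\ln 2}\,r$, whatever the crossing angle. This holds provided that every ratio $\delta/r$ avoids an explicit window around the threshold, of width exponentially small in the gain ratio. Each resulting circuit carries a stable limit cycle, and these cycles attract almost every initial condition. For planar self-intersecting curves the conclusion holds for all gains, and the circuits are the Seifert circles. The results cover the sampled field with spacing at most $r^{1+\alpha}$, for any fixed $\alpha>0$. A figure-eight in $\mathbb R^3$ shows that the order of the window is optimal and that, at high gain, exceptional trajectories can fly its two loops in any order.

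## I. Introduction

A GVF assigns a desired velocity to each configuration of a robot, so that the robot approaches a target curve and travels along it. The field of Rezende, Gonçalves and Pimenta [2] uses the closest point of the curve, and it is discontinuous where that point is not unique. Gonçalves, Wu, Rezende and Yao [1] replaced the closest point by a Gaussian-weighted average of width $r$. For a curve without self-intersections and sufficiently small $r$, they proved that almost every trajectory enters a thin tube around the curve and keeps moving inside it.

Many paths, however, pass close to themselves. A figure-eight flown with a small change of altitude is one example. If two strands have clearance $\delta$, the proof in [1] needs $r\le\delta/(4\sqrt n)$ in $\mathbb R^n$. Larger values of $r$ are attractive because they give smaller derivatives and allow fewer samples, but then both strands contribute to the average. The robot may arrive on one strand and leave on the other. Its distance to the curve would not reveal this failure, even if half of the path were never flown.

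In this paper, we find when this happens and which route the robot flies instead. At high gain, the critical clearance is the half width at half maximum of the Gaussian,
$$\delta=\sqrt{2\ln 2}\;r\approx1.177\,r .$$
Below this value, the flow cuts the two strands and reconnects them in the way that respects their orientations. This is the operation in Seifert's algorithm from knot theory [3]. The curve falls into closed circuits, and almost every trajectory converges to a limit cycle along one of them.

Self-intersecting paths are usually handled by adding the path parameter as a virtual state [4], [5], which removes the crossings. The field of [1] has no such state. Neither does the learned score-based field of [6], whose stability analysis assumes that the tangential field is orthogonal or nearly orthogonal to the score. That analysis does not decide which branch is taken.

The qualitative effect of averaging velocities is known in generative modeling. Rectified flow reconnects paths where they intersect [7], and streaming flow policies compose pieces of intersecting demonstrations [8]. Failures of policies that have no phase variable are studied in [9]. In fluid mechanics, Kimura and Moffatt [10] superposed Gaussian tubes around skew lines to model vortex reconnection. Our local model is a field of that type, and we claim no novelty for its integrability. To our knowledge, the routing threshold and the classification of the attractors are new.

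Our proof also uses the density argument of Rantzer [11], with the divergence identity found in [1]. There it shows that trajectories reach a tube. Here it shows that almost no trajectory can keep arriving at the crossings off center.

The **contributions of this paper** are as follows.

- **Practical:** we give a rule for choosing $r$ from the clearances of the curve. With the gains of [1], crossings $3\,\mathrm m$ apart along a curve in $\mathbb R^3$, and sufficiently small clearances, the prescribed route is flown for $r\le0.80\,\delta$, where $\delta$ is the smallest clearance. The proof in [1] stops below $0.15\,\delta$. Our guarantee also applies to the sampled field, for which [1] has no convergence result.
- **Theoretical:** for small $r$, high gain, and clearances outside a narrow window, we identify the limit of almost every trajectory (Proposition 1). For true self-intersections no condition on the gains is needed. A figure-eight shows that the window cannot be removed, and that the exceptional trajectories can realize every itinerary (Proposition 2).

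### A. Basic Definitions

Vectors are columns in $\mathbb R^n$, $n\ge2$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. A *curve* is a $C^2$ map $\gamma:\mathbb R/\ell\mathbb Z\to\mathbb R^n$ with unit tangent $T=\gamma'$. It may intersect itself. The distance between two parameters on the circle is $|s-\sigma|$. Curves are compared in the $C^2$ norm after rescaling their parameters to $[0,1]$.

A periodic orbit *follows* a closed path *within* $\eta$ if the two can be parametrized, once around and respecting orientation, so that corresponding points are at most $\eta$ apart.

## II. Methodology

### A. The Smoothed Vector Field

**Definition 1** ([1]). Let $\mu_0$ be arc length on a curve $\gamma$. For $h=\ell/N$, let $\mu_h$ put mass $h$ at each of $N$ evenly spaced parameters. For $r,G,H>0$, define
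$$Z(p)\triangleq\int e^{-\|\gamma(\sigma)-p\|^2/2r^2}d\mu_h(\sigma),\qquad \mathbb E[f]\triangleq\frac1{Z(p)}\int f(\sigma)\,e^{-\|\gamma(\sigma)-p\|^2/2r^2}d\mu_h(\sigma).$$
The closed-loop system is
$$\dot p=\Psi(p)\triangleq\mathbb E\big[G(\gamma-p)+HT\big].\tag{1}$$
∎

The case $h=0$ is the field analyzed in [1], and $h>0$ is its numerical implementation. We treat both together.

### B. Two Straight Strands

We first compute what happens near two lines, measuring length in units of $r$. Line 1 passes through $0$ with unit direction $T_1$, and line 2 passes through $d$ with unit direction $T_2$. The directions form an angle $\vartheta\in(0,\pi)$ and span a plane $P$. The vector $d$ is orthogonal to $P$ and has norm $\Delta$.

Let $\nu_k\in P$ be the unit normal to $T_k$ chosen so that $\nu_1^\top T_2=\nu_2^\top T_1=\sin\vartheta$. Then $\nu_1^\top\nu_2=-\cos\vartheta$. For a point $q$, put $y_k=\nu_k^\top q$ and let $z$ be its component in $P^\perp$. The averaged tangent is
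$$X(q)=\frac{\phi(y_1)T_1+b\,\phi(y_2)T_2}{\phi(y_1)+b\,\phi(y_2)},\qquad b=b(z)\triangleq e^{d^\top z-\Delta^2/2}.\tag{2}$$
We allow $\Delta=\infty$, in which case $b\equiv0$.

Along the orbits of $X$, the sum $y_1+y_2$ increases at the constant rate $\sin\vartheta$. Both $z$ and
$$I\triangleq\Phi(y_1)-b\,\Phi(y_2)\tag{3}$$
are conserved. In the coordinates $(\Phi(y_1),\Phi(y_2))$, the orbits are therefore straight segments of direction $(b,1)$ in the unit square.

An orbit that arrives along line 1 with offset $w=y\nu_1+z$ enters the square at $(\Phi(y),0)$. It leaves along line 1 if it reaches the top side, and along line 2 if it reaches the right side. Write its offset from the outgoing line $k$ as $S(w)=y'\nu_k+z'$. Then
$$\begin{aligned}
&\textit{pass, if }\Phi(y)+b<1:&&\Phi(y')=\Phi(y)+b,&&z'=z;\\
&\textit{turn, if }\Phi(y)+b>1:&&b\,\Phi(y')=1-\Phi(y),&&z'=z-d.
\end{aligned}\tag{4}$$
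A centered orbit, $w=0$, turns exactly when $e^{-\Delta^2/2}>1/2$. The angle has disappeared. This threshold is lower than $\Delta=2$, the value at which the two maxima of the total weight along the common perpendicular merge.

This computation does not yet decide the behavior on a closed curve. Each crossing throws the robot off center by an amount that is unbounded in (4), and the next arc corrects the offset only by a fixed factor.

### C. Circuits and Limit Cycles

**Definition 2.**

- A *reference curve* $\gamma_0$ is a curve whose self-intersections are $m\ge1$ double points, each with linearly independent tangents. They divide $\gamma_0$ into $2m$ arcs. Let $L$ be the length of the shortest arc.
- If $\gamma$ is close to $\gamma_0$, then $\|\gamma(s)-\gamma(\sigma)\|^2$ has a unique minimum near each double point, since its Hessian is positive definite there. We call it a *crossing*. The crossings give cyclically ordered parameters $s_1,\dots,s_{2m}$, paired by $i\leftrightarrow\bar i$. The *clearance* is $\delta_i\triangleq\|\gamma(s_i)-\gamma(s_{\bar i})\|$, and *arc* $i$ is $[s_i,s_{i+1}]$.
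- A crossing is *resolved* if $\delta_i<\sqrt{2\ln2}\,r$. The successor of arc $i-1$ is arc $\bar i$ if the crossing at $s_i$ is resolved, and arc $i$ otherwise. A *circuit* is a cycle of this permutation, with consecutive arcs joined by straight segments at the resolved crossings. ∎

The correction available between crossings is measured by
$$\Lambda\triangleq\frac{GL}{H},\qquad \beta\triangleq\sqrt{\frac{2(n+1)\Lambda}{e^{2\Lambda}-1}}.\tag{5}$$
Our main result is the following.

**Proposition 1.** *Fix a reference curve $\gamma_0$, gains $G,H>0$, and $\alpha>0$. There are $\varepsilon,C>0$ with the following property. Let $\gamma$ be within $\varepsilon$ of $\gamma_0$, let $0<r\le\varepsilon$, and let $0\le h\le r^{1+\alpha}$. Assume one of these conditions:*

*(a) $\beta\le1/10$, and $\big|e^{-\delta_i^2/2r^2}-\tfrac12\big|\ge2\beta$ for every $i$;*

*(b) $\delta_i/r\notin(\varepsilon,1/\varepsilon)$ for every $i$.*

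*Then:*

- *Each circuit is followed within $Cr$ by an exponentially stable limit cycle of (1). Different circuits give different cycles.*
- *For almost every initial condition in $\mathbb R^n$, the trajectory converges to one of these cycles.*

*Proof.* The proof is in the Appendix. ∎

The number $\varepsilon$ does not depend on the clearances. The proposition therefore describes a fixed curve as $r$ increases past its clearances, apart from the excluded windows.

Condition (b) holds for all gains when $\gamma=\gamma_0$, since then every $\delta_i$ vanishes. In particular, for a planar reference curve and small $r$, almost every trajectory converges to a cycle along one of the Seifert circles. If $n\ge3$ and $\beta\le1/10$, the designer can prevent this. Separating the strands by $1.6\,r$ at each crossing satisfies (a) and restores the prescribed route.

## III. Case Studies

### A. Choosing the Smoothing Parameter

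Take $n=3$, the gains $G=2\,\mathrm s^{-1}$ and $H=1\,\mathrm{m/s}$ of [1], and $L=3\,\mathrm m$. Then $\Lambda=6$ and $\beta\approx0.0172$. Condition (a) holds when each clearance is at most $1.11\,r$ or at least $1.24\,r$.

Consider a nearly flat trefoil with these parameters. Here $\bar i=i+3$. Suppose that $0<\delta_1<\delta_2<\delta_3$ are sufficiently small and that each is at least twice the previous one. As $r$ increases, Proposition 1 gives the following sequence.

| Resolved crossings | Circuits, as sequences of arcs | Stable limit cycles |
|---|---|---|
| none | (1 2 3 4 5 6) | 1 |
| 1 | (1 2 3), (4 5 6) | 2 |
| 1, 2 | (1 5 6 4 2 3) | 1 |
| 1, 2, 3 | (1 5 3), (2 6 4) | 2 |

The steady-state distance to the curve is $O(r)$ in every row. In the second and fourth rows, the robot flies only three of the six arcs. In the third row, it flies all six in the wrong order.

### B. The Figure-Eight

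The next example can be computed for arbitrary gains.

**Proposition 2.** *Let $\gamma_0$ be a reference curve in a plane of $\mathbb R^3$, with one double point and two loops of length $L$. Fix $G,H,\alpha>0$. Consider a sequence of systems (1) with $\gamma\to\gamma_0$, $r\to0$, $h\le r^{1+\alpha}$ and $\delta_1/r\to\Delta\in(0,\infty)$. Put*
$$\lambda\triangleq e^{-\Lambda},\qquad Y_*\triangleq\sqrt{\frac{2\Lambda}{1-\lambda^2}},\qquad b_*\triangleq\Phi(Y_*)-\Phi(-\lambda Y_*).$$
*The following hold for all sufficiently late terms of the sequence.*

- *If $e^{-\Delta^2/2}\ne b_*$, there is a periodic orbit that follows the whole curve within $O(r)$. It is exponentially stable if $e^{-\Delta^2/2}<b_*$, and a saddle if $e^{-\Delta^2/2}>b_*$.*
- *If $\Delta<\sqrt{2\ln2}$ and $\Lambda$ exceeds a constant depending only on $\Delta$, then every infinite sequence of the two loops is flown by some trajectory that stays within $O(r)$ of the curve.*

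*Proof.* The proof is in the Appendix. ∎

As $\Lambda\to\infty$, we have $\Phi(\lambda Y_*)-\frac12\sim\lambda Y_*/\sqrt{2\pi}$ and $1-\Phi(Y_*)=O(\lambda/\sqrt\Lambda)$. Hence, for $n=3$,
$$b_*-\tfrac12\sim\sqrt{\Lambda/\pi}\;e^{-\Lambda},\qquad 2\beta\sim\sqrt{32\Lambda}\;e^{-\Lambda}.$$
When $\frac12<e^{-\Delta^2/2}<b_*$, the crossing is resolved in the sense of Definition 2, yet an open set of trajectories keeps flying the whole figure-eight. The margin $2\beta$ in condition (a) is thus optimal up to a constant factor at high gain.

The second statement describes the null set left out by Proposition 1. At high gain and below the threshold, almost every robot settles on one loop, although every itinerary remains possible.

### C. A Triple Point

The restriction to double points is needed. Take the planar rose $t\mapsto\cos(3t)(\cos t,\sin t)$, reparametrized by arc length, and $h=0$. The field commutes with rotation by $2\pi/3$. Hence $\Psi(0)=0$, and the Jacobian at $0$ acts as multiplication by a complex number. By identity (11) below, its trace is $G(\mathbb E\|\gamma\|^2/r^2-2)$, which tends to $-G$ as $r\to0$. For small $r$, an open set of robots therefore stalls at the triple point.

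## IV. Conclusion

Near a curve with transversal double points, and for small $r$ and high gain, the smoothed GVF resolves the crossings with clearance below $\sqrt{2\ln2}\,r$. Outside an exponentially narrow window, this rule accounts for the limit of almost every trajectory, for both the exact field and the finely sampled one.

Three questions remain open:

- Our $\varepsilon$ comes from a compactness argument. An explicit value would be needed to certify a particular flight.
- We have not classified the attractors inside the window, or at low gain with clearances comparable to $r$.
- We have not included the lower-level dynamics of the vehicle, which may shift the threshold.

## V. Appendix

The proofs use six lemmas. All of them concern a sequence of systems with $\gamma\to\gamma_0$, $r\to0$ and $h\le r^{1+\alpha}$. "Eventually" and $o(1)$ refer to this sequence. Passing to a subsequence, we assume that $\delta_i/r\to\Delta_i\in[0,\infty]$, and that $(\gamma(s_{\bar i})-\gamma(s_i))/r\to d_i$ when $\Delta_i<\infty$.

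The chord at a crossing is orthogonal to both tangents. The limiting tangents at $s_i,s_{\bar i}$ and the vector $d_i$ thus define a model (2), whose map (4) we call $S_i$. Let $\Lambda_i\ge\Lambda$ be $G/H$ times the length of arc $i$ of $\gamma_0$. The letters $c,C$ denote positive constants that are uniform along the sequence and independent of the parameter $R$ below.

*Separation of strands.* There is $a>0$ such that, eventually,
$$\|\gamma(\sigma)-\gamma(s)\|\ge\begin{cases}|\sigma-s|/2,&|\sigma-s|\le a,\\[2pt] c\min_i\big(|s-s_i|+|\sigma-s_{\bar i}|\big),&|\sigma-s|>a.\end{cases}\tag{6}$$
The first bound follows from bounded curvature. For the second, when $(s,\sigma)$ is near $(s_i,s_{\bar i})$, project the chord onto the plane of the two tangents. The result is $(\sigma-s_{\bar i})T(s_{\bar i})-(s-s_i)T(s_i)$ up to quadratic terms, and the tangents are uniformly independent. Away from these pairs, the bound follows from compactness.

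*Tube coordinates.* On each arc, let the columns of $Q(s)$ be a parallel orthonormal normal frame [12], so that $Q'=-T\,T'^\top Q$. Choose the frames to converge along the sequence, and write
$$p=\gamma(s)+rQ(s)w,\qquad w\in\mathbb R^{n-1}.$$
Near a crossing, we identify $w$ with the corresponding normal vector of $\gamma_0$ at that crossing. For constants $K,R>0$, define sections and tubes by
$$\Sigma_i^\pm\triangleq\{s=s_i\pm Rr\},\qquad \mathcal T_i\triangleq\{s_i+Rr\le s\le s_{i+1}-Rr,\ \|w\|\le K\}.$$

Let $\rho(p)\triangleq\operatorname{dist}(p,\gamma)/r$. If $R$ is large compared with $K$, then eventually $\gamma(s)$ is the unique closest point to $p$ in each tube, even with $K+1$ in place of $K$. Indeed, a competitor $\gamma(\sigma)$ lies within $2(K+1)r$ of $\gamma(s)$. By (6), $|\sigma-s|\le4(K+1)r$, and on this interval the squared distance to $p$ is strictly convex. The tubes are therefore disjoint, and $\rho=\|w\|$ in them.

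**Lemma 1.** *Fix $K,\eta>0$. For every sufficiently large $R$, the following holds eventually. A trajectory starting at $(s_0,w_0)\in\mathcal T_i$ reaches $\Sigma_{i+1}^-$, with $|\dot s-H|\le\eta$ on the way. At each intermediate $s$, the function*
$$w_0\mapsto w(s)-e^{-G(s-s_0)/H}w_0$$
*has $C^1$ norm at most $\eta$.*

*Proof.* We work in $\|w\|\le K+1$. Put
$$v=\frac{\gamma(\sigma)-\gamma(s)}r,\qquad f=Gv+H\,\frac{T(\sigma)-T(s)}r,\qquad \omega=e^{-\|v\|^2/2+v^\top Qw}.$$
The Gaussian weight is proportional to $\omega$. Hence
$$\Psi=HT(s)-GrQw+rE,\qquad E=\frac AW,\quad A=\frac1r\int f\omega\,d\mu_h,\quad W=\frac1r\int\omega\,d\mu_h .$$

*The part $|\sigma-s|\le a$.* Set $\sigma=s+ru$. Then $\|f\|\le C|u|$ and $\omega\le e^{-u^2/8+(K+1)|u|}$. Uniformly in $s$, $w$ and bounded $u$,
$$f-u\big(GT(s)+HT'(s)\big)\to0,\qquad \omega\to e^{-u^2/2},\qquad \partial_w\omega=\omega\,v^\top Q\to0 .$$
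The first limit uses equicontinuity of $T'$, which follows from $C^2$ convergence. In the sampled case, the mesh in $u$ is $h/r\to0$. Since $ue^{-u^2/2}$ is odd, this part contributes $o(1)$ to $A$, $\partial_wA$ and $\partial_wW$. It contributes $\sqrt{2\pi}+o(1)$ to $W$.

*The part $|\sigma-s|>a$.* Here $\|f\|\le C/r$ and $(1+\|v\|)\omega\le Ce^{-\|v\|^2/4}$. Let $\chi(s)=\sum_je^{-c|s-s_j|^2/r^2}$. By (6), this part contributes at most $C\chi$ to $W$ and $\partial_wW$, and at most $C\chi/r$ to $A$ and $\partial_wA$.

Adding the two parts gives
$$\|E\|+\|\partial_wE\|\le o(1)+C\chi(s)/r.\tag{7}$$
In tube coordinates, the system is
$$\dot w=-Gw+Q^\top E,\qquad \dot s=\frac{H+rT^\top E}{1-rT'^\top Qw}.$$
Since $\chi\le Ce^{-cR^2}$ in the tube, $\dot s$ is close to $H$. The quantity $dw/ds+Gw/H$ and its $w$-derivative then obey a bound of the form (7). The integral of that bound along the tube is at most $o(1)+C\int_R^\infty e^{-cu^2}du$. Gronwall's inequality, applied to the equation and its variational equation, gives the claim and keeps the trajectory in $\|w\|\le K+1$. ∎

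**Lemma 2.** *Fix $\eta>0$ and a compact set $\mathcal K$ of offsets on which $S_i$ is always a pass or always a turn. Put $j=i$ for a pass and $j=\bar i$ for a turn. For every sufficiently large $R$, eventually the flow carries $\mathcal K\subset\Sigma_i^-$ to $\Sigma_j^+$ in time $O(r)$, by a map that is $\eta$-close to $S_i$ in $C^1$.*

*Proof.* Set $p=\gamma(s_i)+rq$. By (6),
$$\|\gamma(\sigma)-\gamma(s_i)\|\ge c\min\big(|\sigma-s_i|,|\sigma-s_{\bar i}|\big).\tag{8}$$
Substitute $\sigma=s_i+ru$ or $\sigma=s_{\bar i}+ru$, according to which parameter is nearer. The rescaled strands converge to $uT_1$ and $d_i+uT_2$, except that the second escapes to infinity if $\Delta_i=\infty$. Inequality (8) gives Gaussian domination of the integrands and their $q$-derivatives. The term of (1) containing $G$ is $O(r)$. Hence $\Psi(\gamma(s_i)+rq)/H\to X(q)$ in $C^1$ on compact sets.

The sections converge to the hyperplanes normal to the lines at positions $\pm R$. On the incoming hyperplane, the first integral (3) is
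$$I=\Phi(y)-b\,\Phi(-R\sin\vartheta-y\cos\vartheta).$$
On the outgoing hyperplanes of lines 1 and 2, it is respectively
$$\Phi(y')-b\,\Phi(R\sin\vartheta-y'\cos\vartheta)\qquad\text{and}\qquad\Phi(R\sin\vartheta-y'\cos\vartheta)-b\,\Phi(y').$$
Equate the incoming value with the appropriate outgoing one. As $R\to\infty$, this equation converges locally in $C^1$ to the equation in (4), whose $y'$-derivative does not vanish. By the implicit function theorem, it has a solution that converges to $S_i$ in $C^1(\mathcal K)$.

Each level set of $(I,z)$ is a single orbit of $X$, because $I$ is strictly monotone along each line on which $y_1+y_2$ and $z$ are constant. The point just found has a larger value of $y_1+y_2$ than the initial point, so it lies on its forward orbit. There $X$ is close to the outgoing tangent, and hence transverse to the section. Fix a large $R$ and rescale time by $H/r$. The claim now follows from the $C^1$ dependence of transversal transition maps on the field and the sections. ∎

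Let $O_j$ denote parallel transport of normal vectors along arc $j$ of $\gamma_0$. Combining Lemmas 1 and 2, with $K$ large enough, shows that the flow induces a map from $\mathcal K\subset\Sigma_i^-$ to $\Sigma_{j+1}^-$ that is as $C^1$-close as we wish to
$$F_i\triangleq e^{-\Lambda_j}O_jS_i.\tag{9}$$

**Lemma 3.** *Assume either that $\Delta_i\in\{0,\infty\}$, or that $\beta\le1/10$ and $|e^{-\Delta_i^2/2}-\frac12|\ge2\beta$. On the ball $\|w\|\le\beta$, the map $S_i$ is a turn if $\Delta_i<\sqrt{2\ln2}$ and a pass otherwise. On this ball, $\|F_i\|<\beta$ and $\|DF_i\|<1$.*

*Proof.* If $\Delta_i=\infty$, then $S_i$ is the identity. If $\Delta_i=0$, it is the turn $(y,z)\mapsto(-y,z)$. Both are linear isometries, so the claim follows from (9).

In the remaining case, write $\Delta=\Delta_i$. The quantity $\beta$ decreases with $\Lambda$, and it exceeds $1/10$ at $\Lambda=3$. Thus $\Lambda>3$ and
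$$\beta^2e^{2\Lambda}\ge6\Lambda>18.\tag{10}$$
On the ball we have $b\le e^{\beta^2/2}<1.01$ and
$$\|\nabla b\|\le\Delta e^{-(\Delta-\beta)^2/2}e^{\beta^2/2}\le(e^{-1/2}+\beta)e^{\beta^2/2}<0.72 .$$
Since $\phi<0.4$, the function $g=\Phi(y)+b(z)-1$ has gradient of norm at most $1$. By assumption $|g(0)|\ge2\beta$. Hence $g$ keeps its sign on the ball, and $|g|\ge\beta$. This proves the first claim.

Put $k=1$ for a pass and $k=b$ for a turn. In both cases, (4) gives
$$k\,\Phi(y')\ge\tfrac12-\beta\ge\beta,\qquad k\big(1-\Phi(y')\big)=|g|\ge\beta .$$
The Gaussian tail bound $1-\Phi(|y'|)\le\frac12e^{-y'^2/2}$ then yields
$$\beta\le\tfrac k2e^{-y'^2/2}\le2k\,\phi(y').$$
In particular $e^{-y'^2/2}\ge\beta\ge e^{-\Lambda}$, so $y'^2\le2\Lambda$. Also $\|z'\|\le\beta+\sqrt{2\ln2}<1.3$. Therefore $\|S_i\|^2<3\Lambda<\beta^2e^{2\Lambda}$, which gives $\|F_i\|<\beta$.

Differentiating either line of (4) gives $k\,\phi(y')\|\nabla y'\|\le\big(\phi(y)^2+\|\nabla b\|^2\big)^{1/2}\le1$. Hence $\|DS_i\|\le1+2/\beta\le2.1/\beta$. By (10), $\|DF_i\|<1/2$. ∎

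We now turn to the global behavior. Fix a ball $\mathcal B$ centered at the origin, of radius at least $\max\|\gamma\|+H/G+1$ along the whole sequence. Since $\Psi=-Gp+\mathbb E[G\gamma+HT]$, this ball is forward invariant and every trajectory enters it.

Put $x=(\gamma(\sigma)-p)/r$ and $\theta=x^\top T(\sigma)$, and from now on let $\omega=e^{-\|x\|^2/2}$. Since $\nabla_p\omega=\omega x/r$,
$$\frac{\operatorname{div}(Z\Psi)}Z=G\big(\mathbb E\|x\|^2-n\big)+\frac Hr\,\mathbb E[\theta].\tag{11}$$
With primes denoting $\sigma$-derivatives, we have $r\omega'=-\theta\omega$. The last term of (11) thus vanishes when $h=0$, as observed in [1]. The next lemma controls it for the sampled field.

**Lemma 4.** *Uniformly on $\mathcal B$, $\;|\mathbb E[\theta]|/r\le o(1)\,(1+\rho)$.*

*Proof.* Assume $h>0$. Let $Z_0=\int\omega\,d\sigma$, and let $\langle\cdot\rangle$ denote the average with respect to $\omega\,d\sigma/Z_0$. We have $r\theta'=1+\zeta$, where $\zeta=(\gamma-p)^\top T'$ satisfies $|\zeta|\le Cr\|x\|\le C$.

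*Moments.* Integration by parts gives $\langle\theta^{2k}\rangle=(2k-1)\langle\theta^{2k-2}(1+\zeta)\rangle$, so each moment of $\theta$ is bounded. In particular,
$$|Z-Z_0|\le h\int|\omega'|\,d\sigma\le C(h/r)Z_0 .$$
Since $(\|x\|^2/2)''\le C/r^2$, integrating near a closest point gives $Z_0\ge cre^{-\rho^2/2}$. The set where $\|x\|^2\ge\rho^2+6\ln(1/r)$ therefore has probability at most $Cr^2$. As $\|x\|\le C/r$,
$$\langle\|x\|^2\rangle\le\rho^2+C\ln(1/r).$$

*Euler–Maclaurin summation.* Let $P_k$ be the $h$-periodic functions of mean zero with $P_1'=1-\mu_h$ and $P_{k+1}'=P_k$. They satisfy $|P_k|\le h^k$. Define polynomials in $\theta$ by $U_1=\theta$ and $U_{k+1}=\partial_\theta U_k-\theta U_k$. Then
$$r(U_k\omega)'=(U_{k+1}+\zeta\,\partial_\theta U_k)\,\omega .$$
Set $J_k=r^{1-k}\int P_k(U_k\omega)'d\sigma$. Then $J_1=\int\theta\omega\,d\mu_h=Z\,\mathbb E[\theta]$, and $|J_k|\le C_k(h/r)^kZ_0$. One integration by parts and the Cauchy–Schwarz inequality give
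$$|J_k+J_{k+1}|=r^{-k}\Big|\int P_k\,\zeta\,\partial_\theta U_k\,\omega\,d\sigma\Big|\le C_k(h/r)^k\,r\,\langle\|x\|^2\rangle^{1/2}Z_0 .$$
Iterating up to a fixed $k$ with $k\alpha\ge2$, we obtain
$$\frac{|J_1|}{rZ_0}\le Cr+Cr^\alpha\Big(\rho+\sqrt{\ln(1/r)}\Big).$$
Since $Z/Z_0\to1$, the claim follows. ∎

**Lemma 5.** *Eventually, the initial conditions in $\mathcal B$ whose trajectories satisfy*
$$\liminf_{t\to\infty}\frac1t\int_0^t\rho(p(\tau))^2d\tau\ge n+\frac12\tag{12}$$
*form a set of measure zero.*

*Proof.* Let $V(t,p_0)$ be the integral of (11) along the trajectory of $p_0$ up to time $t$. Since $\mathbb E\|x\|^2\ge\rho^2$, Lemma 4 bounds (11) from below by $(G-o(1))\rho^2-Gn-o(1)$. Hence (12) implies $V(t,p_0)\to\infty$.

Let $\mathcal B_t\subset\mathcal B$ be the image of $\mathcal B$ at time $t$. Liouville's formula gives
$$\int_{\mathcal B}Z(p_0)e^{V(t,p_0)}dp_0=\int_{\mathcal B_t}Z\,dp\le\int_{\mathcal B}Z\,dp<\infty .$$
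As $Z>0$, Fatou's lemma shows that $V\to\infty$ only on a null set. ∎

Define the discs $\mathcal D_i\triangleq\Sigma_i^-\cap\{\|w\|\le\beta\}$. A trajectory that misses such a disc must have been much farther from the curve earlier on the arc. The value of $\beta$ in (5) is chosen so that this forces (12).

**Lemma 6.** *Let $K=\beta\max_je^{\Lambda_j}$. For every sufficiently large $R$, eventually each trajectory in $\mathcal B$ that meets no $\mathcal D_i$ satisfies (12).*

*Proof.* Let $M(u)=(1-e^{-2u})/(2u)$, the mean of $e^{-2t}$ over $[0,u]$. The function $M$ decreases from $1$, while $e^{2u}M(u)$ increases. By (5), for every $j$,
$$K^2\ge K^2M(\Lambda_j)\ge\beta^2e^{2\Lambda_j}M(\Lambda_j)\ge\beta^2e^{2\Lambda}M(\Lambda)=n+1.\tag{13}$$

*Passages through the tubes.* A *passage* begins at the first time, after the previous passage, at which the trajectory lies in some $\mathcal T_j$. It ends on $\Sigma_{j+1}^-$, as described by Lemma 1. Passages have bounded duration, and their end times do not accumulate because the flow is transverse to the sections.

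Since $\dot s>0$, every passage except possibly the first begins on $\|w\|=K$ or on $\Sigma_j^+$. In the second case it ends with $\|w\|>\beta$, so it begins with $\|w\|\ge\beta e^{\Lambda_j}-O(\eta)$. In both cases, Lemma 1 and (13) show that the time average of $\rho^2$ over the passage is at least $n+1-O(\eta)$. Choose $\eta$ so that this is at least $n+3/4$, and then fix $R$.

*Time outside the passages.* Here either $\rho^2>K^2\ge n+1$, or $p$ lies in one of the small balls of radius $(R+K)r$ centered at the points $\gamma(s_i)$. It remains to show that the long-run fraction of time spent in these balls is $O(r)$.

Consider a larger ball around $\gamma(s_i)$, of small fixed radius $a_1$. For $p$ in it, the parameters with $\|\gamma(\sigma)-p\|\ge3a_1$ have total normalized weight $o(1)$. By (8), at all other parameters the integrand of (1) is within $O(a_1)+o(1)$ of $HT_1$ or $HT_2$. Both $T_1$ and $T_2$ have inner product $1+\cos\vartheta>0$ with $T_1+T_2$. Thus, for small $a_1$,
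$$\Psi^\top(T_1+T_2)\ge c$$
throughout the larger ball. One stay in the larger ball therefore includes only time $O(r)$ in the small ball. The speed is bounded on $\mathcal B$, so visits to the small ball during different stays are at least $ca_1$ apart in time. This proves the bound on the fraction.

The lower limit in (12) is thus at least $(n+\frac34)(1-O(r))$, which eventually exceeds $n+\frac12$. ∎

We can now prove the two propositions.

**Proof of Proposition 1.** Suppose that no pair $(\varepsilon,C)$ works, and take a counterexample for each pair $(1/k,k)$. A subsequence satisfies the standing assumptions of this Appendix and the hypothesis of Lemma 3 at every crossing. Eventually, a crossing is resolved exactly when $\Delta_i<\sqrt{2\ln2}$. Take $K$ as in Lemma 6, and fix $R$ large.

*First statement.* By (9) and Lemma 3, eventually the flow maps each $\mathcal D_i$ into the interior of $\mathcal D_{j+1}$ by a $C^1$ contraction, where arc $j$ is the successor of arc $i-1$. The composition of these maps around a circuit has a unique fixed point, which attracts the whole disc. It gives an exponentially stable periodic orbit.

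This orbit advances monotonically along the arcs of the circuit with $\|w\|\le K+1$, and it spends time $O(r)$ at each crossing. It therefore follows the circuit within $C'r$, with $C'$ uniform along the subsequence. Different circuits use different arcs, so their orbits are different.

*Second statement.* By Lemmas 5 and 6, almost every trajectory starting in $\mathcal B$ meets some $\mathcal D_i$. It then converges to the corresponding cycle. Every trajectory lies in $\mathcal B$ at some integer time, and the flow maps are diffeomorphisms, so the same holds for almost every point of $\mathbb R^n$.

Both statements thus hold for late terms of the subsequence, which is a contradiction. ∎

**Proof of Proposition 2.** At each of $s_1$ and $s_2$, measure $y$ along the vector $\nu$ of that strand, and measure the scalar $z$ toward the other strand. One of $\nu_1,\nu_2$ is the left normal of the planar curve and the other is the right normal. The two $z$-directions are opposite. Parallel transport along either loop is therefore minus the identity in these coordinates. At both sections, (9) becomes
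$$F(y,z)=\begin{cases}-\lambda\,(y',\,z)&\text{for a pass},\\ -\lambda\,(y',\,\Delta-z)&\text{for a turn},\end{cases}$$
with $y'$ given by (4) and $b=e^{\Delta z-\Delta^2/2}$. A pass changes the loop, and a turn repeats it.

*First statement.* The point $(-\lambda Y,0)$ is a fixed point of the pass branch exactly when
$$\Phi(Y)-\Phi(-\lambda Y)=e^{-\Delta^2/2}.$$
The left side increases from $0$ to $1$ for $Y>0$, so there is a unique solution. The Jacobian there is triangular, with eigenvalues
$$-\lambda\qquad\text{and}\qquad-\lambda\frac{\phi(\lambda Y)}{\phi(Y)}=-e^{-\Lambda+(1-\lambda^2)Y^2/2}.$$
The second has modulus below $1$ if $Y<Y_*$ and above $1$ if $Y>Y_*$. These cases are $e^{-\Delta^2/2}<b_*$ and $e^{-\Delta^2/2}>b_*$. One full lap corresponds to $F\circ F$. A hyperbolic fixed point persists, with its type, under the $C^1$-small perturbation given by Lemmas 1 and 2.

*Second statement.* We use the crossing argument for topological horseshoes [13]. Choose $z_0>0$ such that $\frac12<b(z)<1$ for $|z|\le z_0$. The two branches are separated by the graph $y_c(z)=-\Phi^{-1}(b(z))<0$. Choose $y_-<y_+<0$ with $y_-<y_c(z)<y_+$ for $|z|\le z_0$, and let $\mathcal R=[y_-,y_+]\times[-z_0,z_0]$. These choices depend only on $\Delta$.

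The function $y'$ is bounded on the left and right sides of $\mathcal R$. For small $\lambda$, the map $F$ therefore sends both sides into $\{y>y_+\}$. It also sends both branches into $\{|z|<z_0\}$. Fix such a $\lambda$. By (4), $y'\to+\infty$ uniformly as $y\to y_c(z)$ from either side. For small $\eta>0$, the graphs $y=y_c(z)\pm\eta$ are thus sent into $\{y<y_-\}$. Put
$$\mathcal R_{\rm pass}=\mathcal R\cap\{y\le y_c(z)-\eta\},\qquad \mathcal R_{\rm turn}=\mathcal R\cap\{y\ge y_c(z)+\eta\}.$$
These sets are compact, so eventually the same strict inequalities hold for the true transition maps.

Any path in $\mathcal R$ from the left side to the right side crosses both $\mathcal R_{\rm pass}$ and $\mathcal R_{\rm turn}$. In each of them it has a subpath whose image again lies in $\mathcal R$ and joins the two sides. Given any infinite sequence of passes and turns, repeating this step produces nested nonempty compact subpaths of the initial path. A point in their intersection realizes the sequence. By Lemmas 1 and 2, its trajectory stays within $O(r)$ of the curve. ∎
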